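# THE EXACT QUERIED-GRADIENT WORST CASE OF NESTEROV'S FAST GRADIENT METHOD IS ATTAINED IN BOUNDED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W_N(d)$ be the worst case of the smallest squared gradient norm that Nesterov's fast gradient method queries in $N$ steps, over 1-smooth convex functions on $\mathbb R^d$ and starting points within distance 1 of a minimiser. Kim and Fessler proved $W_N(d)\le 1/S_N$, where $S_N=\sum_{k\le N}t_k^2\sim N^3/12$. Du proved equality for $N\ge7$ in dimension $N-4$, the rank seen in numerical solutions, and left open whether that many dimensions are needed. We show that the dimension need not grow at all: there is an absolute constant $d_0$, which we do not compute, such that $W_N(d_0)=1/S_N$ for every $N\ge7$. We also find the dimension at which the asymptotic constant becomes sharp: $N^3W_N(d)\to12$ if and only if $d\ge2$. On the line the order is still $N^{-3}$, but the bound is loose by a constant factor.

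## 1. Introduction

**The setting.** Nesterov's fast gradient method (FGM) [5] minimises a convex function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. From $y_0=x_0$ and $t_0=1$ it iterates

$$y_{k+1}=x_k-\tfrac1L\nabla f(x_k),\qquad t_{k+1}=\tfrac{1+\sqrt{1+4t_k^2}}2,\qquad x_{k+1}=y_{k+1}+\tfrac{t_k-1}{t_{k+1}}(y_{k+1}-y_k). \tag{1}$$

Consider the supremum of $\min_{0\le k\le N}\|\nabla f(x_k)\|^2$ over all such $f$ and all $x_0$ within distance $R$ of a minimiser. It is proportional to $L^2R^2$, so we set $L=R=1$ and call it $W_N(d)$. It is nondecreasing in $d$. Put $S_N=\sum_{k=0}^Nt_k^2$.

**What is known, and what it leaves open.** Kim and Fessler [3] proved $W_N(d)\le1/S_N$. Du [2, Theorem 7.2] proved equality whenever $N\ge7$ and $d\ge N-4$. That construction adds a dimension at every step, and the numerical solutions reported with it also have rank $N-4$. Whether this dimension is necessary is left open in [2, Remark 7.5].

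The paper [1] computes $W_2$ and shows that one dimension suffices for it. Its numerical optima have rank one for $N\le4$ and higher rank for $N=5,6,7$. Together these results suggest that long horizons need many dimensions, so that FGM might have a better guarantee in every fixed dimension. This does happen for the last iterate of the subgradient method [8].

**What is proved here.**

- There is an absolute constant $d_0$ such that $W_N(d)=1/S_N$ for all $N\ge7$ and $d\ge d_0$. Moreover $W_N(4)\ge1/S_{N+m_0}$ for an absolute constant $m_0$, so restricting to $\mathbb R^4$ saves at most a bounded number of iterations (Theorem 3.1).
- On the line, $4\le\liminf N^3W_N(1)\le\limsup N^3W_N(1)<12$ (Theorem 4.1 and Corollary 5.3).
- For every $d\ge2$, $N^3W_N(d)\to12$ (Theorem 5.1).

For $N\le6$ the data of the problem span at most eight dimensions. One fixed dimension therefore contains a worst case for every horizon.

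**Method.** After a change of variables, FGM is the frictionless motion of a particle with unequal time steps. The Kim–Fessler bound is attained when the force has constant length and changes only at exactly timed instants.

We build such a motion from about $\sqrt N$ *loops*. Each loop leaves the minimiser, uses at most three gradients, and returns exactly. A loop forbids other gradients only in a spherical cap, and all but a bounded number of these caps can be packed along a helix in $S^3$.

On the line, exact timing would force a certain non-integer to be an integer. In the plane, a weak oscillation in the second coordinate separates successive loops enough to retime almost all of them.

## 2. Preliminaries

**2.1. Notation.** Put
$$\Theta_k=\sum_{i<k}t_i,\qquad r_k=\Big(\sum_{i=k}^Nt_i^2\Big)^{1/2}.$$
Then $\Theta_{k+1}=t_k^2$ and $r_0^2=S_N$. The differences $t_{k+1}-t_k$ lie in $[\frac12,1]$ and tend to $\frac12$. We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to constants independent of $N$.

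**2.2. Runs.**

**Definition 2.1.** Let $h:\mathbb R^d\to\mathbb R$ be convex with $\min h=h(0)=0$. A *run* of $h$ is a solution of

$$z_{k+1}=z_k-t_kg_k,\qquad Y_{k+1}=Y_k+t_kz_{k+1}\qquad(0\le k\le N) \tag{2}$$

with $g_k\in\partial h(y_{k+1})$, where $y_k=Y_k/\Theta_k$ for $k\ge1$. It *starts at rest* if $Y_0=0$.

**Lemma 2.2.** *The number $1/W_N(d)$ is the infimum of $\|z_0\|^2$ over all $h$ on $\mathbb R^d$ and all runs that start at rest and have $\|g_k\|\ge1$ for every $k$.*

*Proof.* Put $g_k=\nabla f(x_k)$, $z_0=x_0$ and $z_{k+1}=y_k+t_k(y_{k+1}-y_k)$. Then (1) is equivalent to (2) with $Y_0=0$ and $x_k=y_{k+1}+g_k$.

Given $h$, its Moreau envelope $f(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$ is 1-smooth, convex and minimal at $0$. It satisfies $g=\nabla f(x)$ if and only if $g\in\partial h(x-g)$. So a run from rest is an FGM trajectory.

Conversely, given $f$ with $\min f=f(0)=0$, let $h$ be the maximum of $0$ and the affine functions $f(x_k)-\frac12\|g_k\|^2+\langle g_k,\cdot-y_{k+1}\rangle$. The standard inequality
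$$f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\tfrac12\|\nabla f(x)-\nabla f(x')\|^2$$
gives $h(0)=0$ and $g_k\in\partial h(y_{k+1})$. Rescaling finishes the proof. □

In terms of $v_k=y_k-y_{k-1}$, every run satisfies, for $k\ge2$,

$$z_k=y_k+(t_{k-1}-1)v_k,\qquad v_{k+1}=\tfrac{t_{k-1}-1}{t_k}v_k-g_k. \tag{3}$$

**2.3. Energy.** Let $H_0=0$ and $H_k=\Theta_kh(y_k)$. Define
$$C_k=h^*(g_k)=\langle g_k,y_{k+1}\rangle-h(y_{k+1}),\qquad B_k=H_k+\Theta_kC_k-\langle g_k,Y_k\rangle .$$
Then $C_k\ge0$. For $k\ge1$ we have
$$B_k=\Theta_k\big[h(y_k)-h(y_{k+1})-\langle g_k,y_k-y_{k+1}\rangle\big]\ge0,$$
and $B_0=0$ for a run from rest.

**Lemma 2.3.** *Put $E_k=\|z_k\|^2+2H_k$ and $E_k'=\|z_k\|^2+2H_{k+1}$. Then*

$$E_k-E_{k+1}=t_k^2\|g_k\|^2+2B_k+2t_kC_k. \tag{4}$$

*If all $\|g_i\|\le M$, then for $k<N$*

$$E'_k-E'_{k+1}\le3M^2t_{k+1}^2+2t_{k+1}C_k+2M\|z_{k+2}\|. \tag{5}$$

*Proof.* Start from $\|z_k\|^2-\|z_{k+1}\|^2=t_k^2\|g_k\|^2+2t_k\langle g_k,z_{k+1}\rangle$. Substituting $t_kz_{k+1}=Y_{k+1}-Y_k$ gives (4). For (5), substitute $z_{k+1}=z_{k+2}+t_{k+1}g_{k+1}$. Then use $t_{k+1}-t_k\le1$ and Fenchel's inequality in the form $\langle g_k,Y_{k+2}-Y_{k+1}\rangle\le H_{k+2}-H_{k+1}+t_{k+1}C_k$. □

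Summing (4) gives the Kim–Fessler bound. We record two further consequences.

- If all $\|g_k\|\ge1$, then $E_k/(2\Theta_k)$ falls by at least $\frac12$ at each step.
- Suppose $g_k$ is a subgradient plus an error $e_k$. Compute $B_k$ and $C_k$ from the subgradient, and let $M$ bound it as well. Then (4) and (5) hold with $2t_k\langle e_k,z_{k+1}\rangle$ added on the right.

## 3. Bounded dimension

**Theorem 3.1.** *There are absolute constants $d_0$ and $m_0$ such that*

(i) *$W_N(d)=1/S_N$ for all $N\ge7$ and $d\ge d_0$;*

(ii) *$W_N(4)\ge1/S_{N+m_0}$ for all $N$.*

We will find unit vectors $g_k$ and a solution of (2) with $Y_0=0$, $\|z_0\|=r_0$ and

$$\langle Y_{k+1},g_k\rangle\ge\max\{0,\langle Y_{k+1},g_i\rangle\}\qquad\text{for all }i,k. \tag{6}$$

Such a solution is a run of $h=\max\{0,\max_i\langle g_i,\cdot\rangle\}$, so Lemma 2.2 applies.

**3.1. Loops.** Fix a block of steps $a\le k<b$. Put
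$$\tau=\Theta_b-\Theta_a,\quad s_k=\frac{\Theta_k-\Theta_a}\tau,\quad \pi_k=\frac{t_k}\tau,\quad G_{ik}=\pi_k\min(s_i,s_k)\big(1-\max(s_i,s_k)\big).$$
For given $g_k$, the solution of (2) on the block with $Y_a=Y_b=0$ is

$$Y_i=\tau^2\sum_kG_{ik}g_k,\qquad z_a=\tau\sum_k\pi_k(1-s_k)g_k,\qquad -z_b=\tau\sum_k\pi_ks_kg_k. \tag{7}$$

Let $F_i=\sum_{k\ge i}G_{ik}-\sum_{k<i}G_{ik}$. Summation gives, for $a<i<b$,

$$\frac{2F_i}{s_i(1-s_i)}=1-2s_i+\frac{\sum_{k\ge i}\pi_k^2}{1-s_i}+\frac{\sum_{k<i}\pi_k^2}{s_i}. \tag{8}$$

Suppose that $F_c>0\ge F_{c+1}$ for some $c$ with $a+1<c<b-1$. Put
$$A=\sum_{k>c}G_{ck},\qquad A'=\sum_{k<c}G_{c+1,k},\qquad\varphi=F_c/A,\qquad\varphi'=-F_{c+1}/A',$$
and suppose that $\varphi,\varphi'\le1$. Take $g_k=u_1,u_2,u_3$ for $k<c$, $k=c$, $k>c$ respectively. Here the $u_i$ are unit vectors whose squared distances are

$$D_{12}=\kappa\varphi',\qquad D_{23}=\kappa\varphi,\qquad D_{13}=\kappa(\varphi+\varphi'-\varphi\varphi'). \tag{9}$$

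These are the squared sides of a triangle whose angle at $u_2$ has cosine $\frac12\sqrt{\varphi\varphi'}$. Such unit vectors exist in $\mathbb R^3$ if the circumradius is less than 1. (If $\varphi'=0$, then $u_1=u_2$ and the circumradius means $\frac12\sqrt{D_{13}}$.)

Dividing the last two sums in (7) by their total weights gives convex combinations $\bar u^-$ and $\bar u^+$ of the $u_i$. Any two convex combinations satisfy

$$\Big\langle\sum_i\alpha_iu_i,\sum_j\beta_ju_j\Big\rangle=1-\frac12\sum_{i,j}\alpha_i\beta_jD_{ij}. \tag{10}$$

Hence $\|z_b\|=r_b$ is a linear equation for $\kappa$. If it gives $\kappa>0$ and a circumradius less than 1, we call the result a *loop*, with *vertices* $u_i$ and *test vectors* $Y_c,Y_{c+1}$.

Write $\bar u^\pm=\lambda^\pm p^\pm$ with $\lambda^\pm>0$ and unit vectors $p^\pm$, the *ends* of the loop. Call a unit vector $u$ *harmless* for the loop if $\langle Y,u\rangle\le\langle Y,u_2\rangle$ for both test vectors $Y$.

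**Lemma 3.2.** *Every loop has the following properties.*

(i) *$z_a=r_ap^-$ and $z_b=-r_bp^+$.*

(ii) *Its own vertices are harmless. If $u$ is harmless, then $\langle Y_{k+1},g_k\rangle\ge\max\{0,\langle Y_{k+1},u\rangle\}$ for $a\le k<b$.*

(iii) *Suppose the test vectors have positive inner products with $p^\pm$. If the orthogonal projection of a unit vector $u$ onto a subspace containing the loop is $\mu p^\pm$ with $\mu\le\lambda^\pm$, then $u$ is harmless.*

*Proof.* Put $P=D_{12}+D_{23}-D_{13}=\kappa\varphi\varphi'$. By (7) and (9),
$$2\tau^{-2}\langle Y_c,u_2-u_1\rangle=F_cD_{12}-AP=0,\qquad 2\tau^{-2}\langle Y_{c+1},u_3-u_2\rangle=F_{c+1}D_{23}+A'P=0.$$
Thus $\sum_k\langle g_k,Y_{k+1}-Y_k\rangle=0$, and so $\|z_a\|^2-\|z_b\|^2=\sum_kt_k^2$. This is (i).

Interpolate $\langle Y_i,u_2-u_3\rangle$ linearly as a function of $s_i\in[0,s_{c+1}]$. It vanishes at both endpoints. It is concave, because $2\langle u_1,u_2-u_3\rangle=D_{13}-D_{12}\ge0$ and $\langle u_2,u_2-u_3\rangle\ge0$. Hence it is nonnegative at $s_c$. Similarly, $D_{13}\ge D_{23}$ gives $\langle Y_{c+1},u_2-u_1\rangle\ge0$. So the vertices are harmless.

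By (7), $Y_i$ is a nonnegative combination of $Y_c$ and $u_1$ when $i\le c$, and of $Y_{c+1}$ and $u_3$ when $i\ge c+1$. This gives the comparison with $u$ in (ii). The comparison with $0$ follows because $Y_i$ lies in the cone spanned by the vertices.

For (iii), a test vector satisfies $\langle Y,u\rangle\le\langle Y,\bar u^\pm\rangle\le\langle Y,u_2\rangle$. □

**3.2. Short and long loops.** We number loops backwards in time and leave step $N$ outside every loop. Loop 1 occupies the six steps before step $N$. For $2\le j\le I$, loop $j$ occupies the $4j$ steps before loop $j-1$. These are the *short* loops. Put $\lambda_0=\sqrt{0.47}$.

**Lemma 3.3.** *For fixed $I$ and large $N$ the short loops exist, and their test vectors have positive inner products with $p^\pm$. They satisfy*
$$\langle u_i,p^\pm\rangle>-\lambda_0,\qquad|\langle p^-,p^+\rangle|<\lambda_0,\qquad\lambda^\pm>\lambda_0,$$
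*with the exception of $\lambda^+$ for loop 1.*

*Proof.* Write $b-a=2l$ and $m=N+1-b$. Then $(l,m)=(3,1)$ for loop 1, and $(l,m)=(2j,\,2j^2-2j+3)$ for loop $j\ge2$.

Take $c=a+l+1$. By Cauchy–Schwarz, the right side of (8) at $c$ is at least $l\big(\frac{1-s_c}{l-1}-\frac{s_c}{l+1}\big)$. This is positive because $t_k$ increases. As $N\to\infty$ we have $\pi_k\to1/(2l)$, so $F_c\to0$ and $F_{c+1}$ has a negative limit. Also $\varphi'<1$, since $G_{c+1,c}<G_{c+1,c+1}$.

Thus $\varphi\to0$, and in the limit $u_2=u_3$. It suffices to verify strict inequalities in that limit, where
$$\frac{z_a}{t_N}=\frac{3(l+1)u_1+(l-1)u_3}4,\qquad-\frac{z_b}{t_N}=\frac{(l+1)u_1+3(l-1)u_3}4 .$$
By (10), the squared circumradius is $\frac14D_{13}=\frac{(2l-1)^2-4m}{3(l^2-1)}$. The relevant quantities are as follows.

| | loop 1 | loop $j\ge2$ |
|---|---|---|
| $D_{13}/4$ | $7/8$ | $\frac{8j^2-11}{3(4j^2-1)}\in(0,\frac23)$ |
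| $(\lambda^-)^2$ | $4/7$ | $\frac{2j^2+2j+3}{(2j+1/2)^2}>\frac12$ |
| $(\lambda^+)^2$ | $4/25$ | $\frac{2j^2-2j+3}{(2j-1/2)^2}>0.47$ |
| $\langle p^-,p^+\rangle$ | $0$ | $\frac{2j^2+13}{3\sqrt{4j^4+8j^2+9}}\le\sqrt{7/15}$ |
| $\min\langle u_i,p^\pm\rangle$ | $-\sqrt{7/16}$ | $\ge-1/(2\sqrt{15})$ |

The third row uses $0.12j^2-1.06j+2.8825>0$, which holds because the discriminant is negative. The fourth row is an equality at $j=2$, and the expression is at most $31/60$ for $j\ge3$.

In the limit the test vectors are positive multiples of $u_1+u_3$ and of $(l+1)u_1+(l+3)u_3$. Both lie strictly between $p^-$ and $p^+$, and $\langle p^-,p^+\rangle\ge0$. So their inner products with $p^\pm$ are positive. □

**Lemma 3.4.** *Let $\delta>0$ be sufficiently small and let $0<\varepsilon\le\frac12$. Suppose a block satisfies*

$$t_N/r_b\le\delta\varepsilon,\qquad\big|2r_b/\tau-\sqrt{1-\varepsilon}\big|\le\delta\varepsilon. \tag{11}$$

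*Then it carries a loop whose test vectors have positive inner products with $p^\pm$, and*
$$\langle u_i,p^\pm\rangle>-\lambda_0,\qquad0\le\langle p^-,p^+\rangle\le1-0.65\,\varepsilon,\qquad\lambda^\pm\ge1-0.6\,\varepsilon>\lambda_0 .$$
*Put $\ell=\sqrt{4\varepsilon/3}$, and call $(p^-+p^+)/2$ the centre. The following hold up to errors $O((\delta+\ell)\ell)$.*

- *The ends are at distance $\ell$ from each other.*
- *The normalised test vectors equal the centre.*
- *The vertices lie on a half-circle of radius $\ell$ about the centre. Its diameter passes through the ends, and it bulges in a direction orthogonal to $p^-$ and $p^+$.*

*Proof.* All $\pi_k$ are $O(\delta\varepsilon)$. By (8) there is a suitable $c$ with $s_c=\frac12+O(\delta)$. Then $A,A'=\frac1{16}+O(\delta)$ and $\varphi,\varphi'=O(\delta)$, so the angle at $u_2$ is $\pi/2+O(\delta)$.

Up to $O(\delta)$, the weights of $\bar u^-$ and $\bar u^+$ are $(\frac34,0,\frac14)$ and $(\frac14,0,\frac34)$. The test vectors are positive multiples of convex combinations with weights $(\frac12,0,\frac12)+O(\delta)$.

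Since $\sum\pi_ks_k=\frac12+O(\delta\varepsilon)$, the equation for $\kappa$ reads $1-\|\bar u^+\|^2=\varepsilon+O(\delta\varepsilon)$. Now (10) gives, with errors $O(\delta\varepsilon)$,
$$D_{13}=\tfrac{16}3\varepsilon,\qquad(\lambda^\pm)^2=1-\varepsilon,\qquad\langle\bar u^-,\bar u^+\rangle=1-\tfrac53\varepsilon,$$
$$\langle u_i,\bar u^\pm\rangle\ge1-2\varepsilon,\qquad\big\langle\tfrac12(u_1+u_3),\bar u^\pm\big\rangle=1-\tfrac43\varepsilon .$$
The squared circumradius is $\frac43\varepsilon+O(\delta\varepsilon)<1$. The stated inequalities follow. The description of the vertices follows from Thales' theorem and $\|p^\pm-\bar u^\pm\|=O(\ell^2)$. □

**3.3. Cutting the horizon into loops.** The short loops begin at step $K=N+1-(2I^2+2I+3)$. Write $j>I$ for the labels of the remaining, *long*, loops.

**Lemma 3.5.** *Given $\delta>0$, fix $I$ large enough. For large $N$ the steps $0\le k<K$ split into blocks $j=I+1,I+2,\dots$ that satisfy (11) with parameters $\varepsilon_j$, where*
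$$\varepsilon_{I+1}=\tfrac12,\qquad 1-\delta\le\varepsilon_{j+1}/\varepsilon_j\le1,\qquad\varepsilon_j\le C_I\,j^{-4/5}.$$
*For each fixed $j$, the number of steps after block $j$ is bounded independently of $N$.*

*Proof.* Define $r(\Theta)$ by interpolating $r^2$ linearly between the points $\Theta_k$. For $\gamma\in[0.8,0.9]$ put
$$\varepsilon(\Theta)=\frac12\Big(\frac{r_K}{r(\Theta)}\Big)^\gamma,\qquad\Phi(\Theta)=\int_\Theta^{\Theta_K}\frac{\sqrt{1-\varepsilon}}{2r}.$$
The integrand increases with $\gamma$. On $[0,\Theta_K/2]$ we have $r\asymp N^{3/2}$ and $\varepsilon\asymp N^{-\gamma/2}$. Hence $\Phi(0)$ increases by $\gtrsim N^{0.1}$ as $\gamma$ crosses its range, and we may choose $\gamma$ so that $\Phi(0)$ is an integer.

Cut at the points where $\Phi$ is an integer, and round each cut to the nearest $\Theta_k$. Let $\varepsilon_j$ be the value of $\varepsilon$ at the later endpoint of block $j$.

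Consecutive cuts are $\asymp r$ apart, and $|(r^2)'|\le t_N$. So $r$ changes by $O(t_N)$ across a block, which proves the last assertion. Rounding moves a cut by at most $t_N$. Finally $t_N/r\le2(t_N/r_K)\,\varepsilon=O(\varepsilon/I)$. These facts give (11) and the ratio bound.

On $[\Theta_k,\Theta_{k+1}]$ we have $t_k\ge\sqrt\Theta$, so $r^2\ge\frac12t_N(\Theta_{N+1}-\Theta)$. Integrating gives $\Phi\le2r/t_N$. Thus $r/t_N\gtrsim j$ on block $j$, with a constant depending on $I$, and the decay bound follows. □

**3.4. Packing the loops in four dimensions.** By Lemma 3.2(i), consecutive loops join into a solution of (2) exactly when $p^+_{j+1}=-p^-_j$.

**Lemma 3.6.** *Fix $\delta$ small enough, then $I$, then $J>I$ large enough. For all large $N$, the loops $j>J$ can be placed in $\mathbb R^4$ so that they join and each one's vertices are harmless for all the others. Moreover, with $q=p^+_{J+1}$, every loop $j\ge J+2$ satisfies:*

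(a) *$q$ and $-q$ are harmless for it;*

(b) *its vertices $u$ have $|\langle u,q\rangle|\le1-\frac23\varepsilon_{J+1}$.*

*Proof.* Here $o(1)$ denotes a quantity made small, uniformly in $j$ and $N$, by the choices of $\delta$ and $J$.

Multiply loop $j$ by $(-1)^j$. Its ends must then be consecutive points $q_j,q_{j+1}$ of one polygonal path in $S^3$. We keep this path in a cap of radius $1/10$. When the signs are restored, loops of opposite parity lie near antipodal caps and are harmless for each other. For equal parity, Lemma 3.4 shows that a unit vector at distance at least $1.1\,\ell_j$ from the centre of loop $j$ is harmless for it.

*A guiding curve.* Embed the solid torus $S^1\times\{|\zeta|\le1\}$ smoothly in the interior of the cap. Let $\Gamma$ be the image of the curve $\sigma\mapsto(e^{i\sigma},\sigma^{-1/10}e^{i\sqrt\sigma})$, $\sigma\ge1$. It has bounded curvature, and

$$\|\Gamma(\sigma')-\Gamma(\sigma)\|\gtrsim\min\{\sigma'-\sigma,\ \sigma^{-3/5}\}\qquad(1\le\sigma<\sigma'). \tag{12}$$

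To see this, compare the first coordinates if $\sigma'-\sigma\le1$. Otherwise compare the arguments of the second coordinates if $\sqrt{\sigma'}-\sqrt\sigma\le1$, and their moduli if not.

Reparametrise $\Gamma$ by arclength on $[1,\infty)$, which preserves (12). Let $n_1,n_2$ be a parallel orthonormal frame of its normal bundle in $S^3$.

*A helix around it.* Let $q_j$ be the normalisation of
$$\Gamma(\sigma_j)+\tfrac{\sqrt2}3\,\ell_j\big(\cos\tfrac{2\pi j}3\,n_1(\sigma_j)+\sin\tfrac{2\pi j}3\,n_2(\sigma_j)\big).$$
Start with $\sigma_{J+1}=1$. By the intermediate value theorem, choose $\sigma_{j+1}\in(\sigma_j,\sigma_j+\ell_j)$ so that $\|q_{j+1}-q_j\|$ is exactly the distance between the ends of loop $j$. Then $\sigma_{j+1}-\sigma_j=(3^{-1/2}+o(1))\ell_j$. Place loop $j$ isometrically with these ends, and rotate it so that its half-circle bulges away from $\Gamma$.

*Distant pairs.* Since $\ell_j\lesssim j^{-2/5}$, we have $\sigma_j\lesssim j^{3/5}$, and hence $\ell_j=o(\sigma_j^{-3/5})$. By (12) there is an absolute constant $M$ such that
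$$\|\Gamma(\sigma_{j'})-\Gamma(\sigma_j)\|\ge10\,\ell_j\ge10\,\ell_{j'}\qquad\text{whenever }j'\ge j+M.$$
The ends and vertices of loop $j$ lie within $3\ell_j$ of $\Gamma(\sigma_j)$. This settles all the claims for such pairs.

*Nearby pairs.* After scaling by $1/\ell_j$, any $M+1$ consecutive loops are within $o(1)$ of the following configuration in $\mathbb R^3$. The path is a staircase whose steps $d_j$ run cyclically through the coordinate vectors. Loop $j$ is centred at the midpoint $c_j$ of its step, and its vertices lie on
$$c_j+\cos\psi\;d_j+\sin\psi\;\frac{d_{j+2}-d_{j+1}}{\sqrt2},\qquad0\le\psi\le\pi .$$
In the basis $d_j,d_{j+1},d_{j+2}$ we have
$$c_{j+2}-c_j=(\tfrac12,1,\tfrac12),\qquad c_{j-2}-c_j=-(\tfrac12,\tfrac12,1).$$
The half-circle is at distance at least $\sqrt{3/2}$ from both of these centres. Centres whose labels differ by 4 or more are at least $4/\sqrt3>2.3$ apart. This proves mutual harmlessness.

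Measured from the initial point of the path, the second and third centres are $(1,\frac12,0)$ and $(1,1,\frac12)$. These centres and their half-circles are at distance at least $\sqrt5/2$ from that point. All later centres are at distance at least $3.5/\sqrt3>2.02$. This gives (a). It also shows that the vertices in (b) are at distance at least $\ell_{J+1}$ from $\pm q$, which is (b). □

**3.5. Proof of Theorem 3.1.** Start from the configuration of Lemma 3.6. Attach loops $J,J-1,\dots,1$ in turn. For each one set $p^-_j=-p^+_{j+1}$, and use two new orthogonal coordinates for the rest of its three-dimensional space. Finally put $g_N=-p_1^+$.

We obtain a solution of (2) in $\mathbb R^{2J+4}$ with $Y_0=0$, $\|z_0\|=r_0$ and $Y_{N+1}=z_{N+1}=0$. By Lemma 3.2(ii), condition (6) holds once every gradient is harmless for every loop.

Consider a loop $j\le J$ and a vertex $u$ of another loop. By construction, $u$ projects onto the space of loop $j$ as $\mu p$, where $p$ is the end of loop $j$ on the side of $u$. Let $\lambda$ be the corresponding $\lambda_j^\pm$, and let $j'$ be the neighbouring loop on that side. We check that $\mu\le\lambda$, as Lemma 3.2(iii) requires.

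- If $u$ belongs to loop $j'$, then $\mu<\lambda_0<\lambda$ by Lemmas 3.3 and 3.4.
- If $u$ lies beyond loop $j'$ and $j'\le J$, then $|\mu|\le|\langle p^-_{j'},p^+_{j'}\rangle|$. This is less than $\lambda_0$ when $j'\le I+1$. Otherwise both loops are long, and it is at most $1-0.65\,\varepsilon_{j'}\le1-0.6\,\varepsilon_j\le\lambda$.
- If $u$ lies beyond loop $j'=J+1$, Lemma 3.6(b) gives $|\mu|\le1-\frac23\varepsilon_{J+1}\le\lambda$.

The first two cases also show that the vertices of loops $1,\dots,J$ are harmless for loop $J+1$. They are harmless for loops $j\ge J+2$ by Lemma 3.6(a), because their projections onto $\mathbb R^4$ lie between $-q$ and $q$.

The vector $g_N$ has $\mu=-1$ for loop 1. For all other loops it behaves as a vertex lying beyond loop 1.

So $W_N(2J+4)=1/S_N$ for all $N\ge N_0$, where $J$ and $N_0$ are absolute constants. For $7\le N<N_0$ we use Du's theorem, stated in the introduction. This proves (i) with $d_0=\max\{2J+4,N_0\}$.

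All but a bounded number of final steps take place in $\mathbb R^4$. Apply the construction at horizon $N+m_0$, with $m_0\ge N_0$ large enough, and discard the last $m_0$ steps. This proves (ii). □

## 4. The line

**Theorem 4.1.** $\limsup_{N\to\infty}S_NW_N(1)<1$.

*Proof.* Suppose not. Along a sequence of horizons there are then scalar runs from rest with $|g_k|\ge1$ and $E_0=(1+o(1))S_N$. By (4), the excess $\Delta_k=E_k-r_k^2$ is nonnegative, nonincreasing and $o(N^3)$.

Put $\varrho_k=r_k/t_k$. For $k=\theta N$, with $\theta$ in a compact subset of $(0,1)$,

$$\varrho_k^2\sim\frac{1-\theta^3}{3\theta^2}N,\qquad\varrho_{k+1}^2-\varrho_k^2=-\frac13-\frac2{3\theta^3}+o(1). \tag{13}$$

*Step 1: excursions.* An *excursion* is a maximal block $[a,b)$ on which $g_k$ has constant sign. Since $|z_k|=O(N^{3/2})$, the sign cannot stay constant for more than $O(\sqrt N)$ steps after step $N/4$. There $|y_k|=O(N)$, and (3) gives
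$$|v_k|=O(\sqrt N),\qquad v_{k+1}-v_k=-g_k+O(N^{-1/2}).$$

At the start $a$ of an excursion we have $g_aY_a\le0\le g_aY_{a+1}$. Hence $z_a$ has the sign of $g_a$, and $B_a\ge H_a$. By (4) and (2),

$$\Delta_{a+1}\le z_a^2-r_a^2\le\Delta_a,\qquad|z_a|+|z_b|=\sum_{a\le k<b}t_k|g_k|. \tag{14}$$

*Step 2: $|g_i|=1+o(1)$ uniformly for $i\ge N/2$.* By (4), $\sum_{k\ge N/4}(|g_k|-1)=o(N)$. So some positive excursion inside $[N/4,N/3]$ has $\sum(g_k-1)=o(\sqrt N)$.

On that excursion $z_k=z_a-(\Theta_k-\Theta_a)+o(N^{3/2})$, and $z_k$ falls from about $r_a$ to about $-r_a$. Thus $\asymp\sqrt N$ of its indices have $|z_{k+1}|\le r_{k+1}/2$, and one of them has $g_k=1+o(1)$. At that index (13) gives
$$h(y_{k+1})\ge\frac{3r_{k+1}^2}{8\Theta_{k+1}}\ge\big(\tfrac{13}{12}-o(1)\big)N.$$
For $i\ge N/2$, on the other hand, $h(y_i)\le E_i/(2\Theta_i)\le(\frac7{12}+o(1))N$. Monotonicity of $\partial h$ now bounds every positive $g_i$ by $g_k$. Negative gradients are treated in the same way.

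From now on we work in the window $[0.5N,\,0.501N]$. By (14), every excursion there has length $(2+o(1))\varrho_a$. Let $[a_j,b_j)$ be the positive excursions in order; there are $\asymp\sqrt N$ of them. On them write $g_k=1+\omega_k$, where $0\le\omega_k\le\omega=o(1)$, and put $I_j=\sum_{a_j\le k<b_j}\omega_k$.

*Step 3: the total variation of $(I_j)$ is $o(\sqrt N)$.* Let $P_j$ be the value of $h$ at the top of excursion $j$. At the top $v_k=O(1)$, so $P_j=E_k/(2\Theta_k)+O(1)$. Therefore $P_j$ decreases with $j$.

Within an excursion, one step changes $h(y_k)+\frac12v_k^2$ by $O(1+|g_k-g_{k-1}|\,|v_{k+1}|)$. The gradients are monotone on each side of the top, and index $k$ is $O(1+|v_k|)$ steps from it. Consequently

$$h(y_k)+\tfrac12v_k^2=P_j+O(1+|v_k|). \tag{15}$$

For $0\le\sigma\le\omega$, let $n_j(\sigma)$ count the indices of excursion $j$ with $\omega_k>\sigma$. Up to ties, these are the indices at which $y_{k+1}$ exceeds a level $\bar y_\sigma\ge0$ that does not depend on $j$. By (15), this level is crossed in each direction at speed $\sqrt{2(P_j-h(\bar y_\sigma))_+}+O(1)$. Summing $g_k$ between the two crossings gives
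$$n_j(\sigma)+\sigma n_j(\sigma)+\int_\sigma^\omega n_j(\sigma')\,d\sigma'=2\sqrt{2\big(P_j-h(\bar y_\sigma)\big)_+}+O(1).$$
The square root is monotone in $j$ and is $O(\sqrt N)$.

Let $V$ be the supremum over $\sigma$ of the total variation of $j\mapsto n_j(\sigma)$. The last display gives $V\le\omega V+O(\sqrt N)$, so $V=O(\sqrt N)$. Since $I_j=\int_0^\omega n_j(\sigma)\,d\sigma$, the claim follows.

*Step 4: integrality.* For $[a,b)=[a_j,b_j)$ put $\mu_j=(\Theta_b-\Theta_a-r_a-r_b)/t_a$. By (14),
$$\mu_j=\frac{|z_a|-r_a}{t_a}+\frac{|z_b|-r_b}{t_a}-I_j+o(1).$$
Also by (14), the numbers $z_a^2-r_a^2$ are monotone in $a$ and $o(N^3)$. The scales $r\asymp N^{3/2}$ and $t\asymp N$ are monotone too. So the first two terms have total variation $o(\sqrt N)$, and by Step 3 so does $(\mu_j)$. Hence $\mu_{j+1}-\mu_j=o(1)$ for some $j$.

Direct expansion, using $b-a\sim2\varrho_a$, gives
$$\mu_j=(b-a)-2\varrho_a+\varrho_a^2/t_a+1+o(1).$$
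The term $\varrho_a^2/t_a$ changes by $o(1)$ from $j$ to $j+1$, and $a_{j+1}-a_j\sim4\varrho_{a_j}$. With $\theta=a_j/N$, (13) yields
$$\mu_{j+1}-\mu_j=(b_{j+1}-a_{j+1})-(b_j-a_j)+\frac43+\frac8{3\theta^3}+o(1).$$
So $\frac43+\frac8{3\theta^3}$ is within $o(1)$ of an integer. On our window it lies in $[22.5,\,22.7]$, a contradiction. □

## 5. The plane

**Theorem 5.1.** $\lim_{N\to\infty}S_NW_N(2)=1$.

We solve (2) backwards from a terminal state $(Y_{N+1},z_{N+1})$. This recursion is explicit once a rule for choosing subgradients is fixed. Our functions will be $|\xi|$ plus a $C^1$ function, where $\xi$ is the first coordinate. At $\xi=0$ we take the subgradient $\pm1$ of $|\xi|$ belonging to the side that the backward run is about to enter.

A backward run need not start at rest. We first show that this can be repaired cheaply.

**5.1. Starting at rest.**

**Lemma 5.2.** *For each $N$ let a backward run of some $h$ be given, and let $Y,z,y$ denote one of its coordinates. Suppose this coordinate of the subgradients of $h$ has modulus at most $2s$, and equals $s\operatorname{sgn}y$ wherever $|y|\ge A$. Put $\rho^2=z_0^2+2s|Y_0|$, and assume*
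$$A=o(\rho),\qquad \rho/s\to\infty,\qquad\rho/s=o(N^2),\qquad s\,\Theta_k(|y_k|-A)\lesssim\rho^2 .$$
*Fix $0<\lambda<\frac1{10}$. For large $N$ there is an even convex $C^1$ function $\psi$ of this coordinate with the following properties.*

- *$\psi(0)=0$, $|\psi'|\le s$, and $\psi$ is affine on $[\rho,\infty)$.*
- *The backward run of $h+\psi$ from the same terminal state has $Y_0=0$ and $\big||z_0|-\rho\big|\le4\lambda\rho$.*
- *Along that run, $\psi'(y_k)\ne0$ only when $\Theta_k=O(\rho/s)$.*

*Proof.* It suffices to argue along subsequences. Rescale by $\Theta=(\rho/s)\theta$ and $Y=(\rho^2/s)U$, and interpolate linearly. Then $z/\rho$ is the slope of $U$, and $y/\rho=U/\theta$.

By Arzelà–Ascoli we may assume that $U$ and its slope converge locally uniformly. The limit $U_0$ solves $U''=-\operatorname{sgn}U$ with $U'^2+2|U|=1$. It consists of arches of height $\frac12$ and length 2.

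*A first ramp.* For small $a>0$, let $\Psi$ be even with $\Psi(0)=0$. Let $\Psi'$ be $0$ on $[0,a]$, $1$ on $[2a,\infty)$, and linear in between. For $0\le\mu\le\lambda$, add $\mu s\rho\,\Psi(y/\rho)$ to $h$. The last hypothesis shows that the run changes only for bounded $\theta$.

The limiting equation is now $U''=-\partial_UV$, with $V(U,\theta)=|U|+\mu\theta\Psi(U/\theta)$. Let $U_\mu$ be its solution that equals $U_0$ for $\theta\ge1/(2a)$.

The function $-\partial_\theta V$ is nondecreasing in $|U|$ and lies in $[0,2a\lambda]$. So $\frac12U'^2+V$ stays in $[\frac12,\frac12+\lambda]$, and all zeros are simple. Therefore $U_\mu$ is unique and depends continuously on $\mu$ in $C^1$, up to $\theta=0$. It is the limit of the modified runs.

Put $Q=\frac12U'^2+V(U,\theta)-V(\frac12,\theta)$. Locally in $\theta>0$ we have $-Q'\lesssim(|U|-\frac12)_+\le Q_+$. Gronwall's inequality gives $Q\le0$, and so $|U_\mu|\le\frac12$.

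It follows that every zero-free interval has length at most 2. For $\mu=\lambda$ and $\theta\le1/(8a)$, the force is $1+\lambda$ wherever $|U|\ge\frac14$. Zero-free intervals there have length at most $2-c_\lambda$, with $c_\lambda>0$. Choose $a<\frac1{10}$ so small that $U_\lambda$ has more zeros in $[0,1/(2a)]$ than $U_0$.

Simple zeros can enter this interval only through $\theta=0$. Let $\mu_*>0$ be the least parameter with more zeros than $U_0$. Then $U_{\mu_*}(0)=0$, and by symmetry we may assume $U'_{\mu_*}(0)\in[1,1+\lambda]$. For $\mu$ slightly below $\mu_*$ we have $U_\mu(0)>0$. The first arch has length greater than 1, and beyond it $|U|/\theta\le\frac12$.

*A second ramp.* Add a second even term. Its slope rises linearly from $0$ to $\mu's$ as $y/\rho$ goes from $\frac23$ to $\frac34$, where $0\le\mu'\le\lambda$.

Once the backward run reaches $y\ge0.6\rho$, provisionally use the force $(1+\mu)s$ plus the positive part of the new slope. The discrete $Y_0$ is then continuous in $\mu'$.

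For $\mu'=0$ its rescaled limit is $U_\mu(0)>0$. For $\mu'=\lambda$ the new force $F\ge0$ lowers this limit by $\int\theta F\,d\theta$, which stays bounded away from zero as $\mu\uparrow\mu_*$. Fix $\mu$ close to $\mu_*$. For large $N$, some $\mu'$ gives $Y_0=0$.

For that $\mu'$, the provisional part of $Y$ is concave in $\Theta$ and vanishes at $0$. So $y=Y/\Theta$ stays above $0.6\rho$ on it, and the provisional force is the true one. The second ramp changes $z_0/\rho$ by at most $\lambda+o(1)$. □

**Corollary 5.3.** $\liminf_{N\to\infty}S_NW_N(1)\ge\frac13$.

*Proof.* Run $h=|\xi|$ backwards from $Y_{N+1}=z_{N+1}=0$, with $g_k=\pm1$. By (4) and (5), $(1-o(1))S_N\le\rho^2\le(3+o(1))S_N$ and $2|Y_k|\le E_1$ for $k\ge1$. Apply Lemma 5.2 with $s=A=1$, and let $\lambda\to0$. □

**5.2. Proof of Theorem 5.1.** For $h=|\xi|$, the only loss in (4) comes from steps that jump across $\xi=0$. We remove almost all of these jumps. Fix a small $\eta>0$; implied constants may depend on it.

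*Step 1: the functions.* Let $\phi_A$ be the Huber function, with $\phi_A(0)=0$ and derivative equal to its argument clipped to $[-A,A]$. Put
$$h_1(\xi)=|\xi|+N^{-1.02}\phi_{A_1}(\xi),\qquad h_2(w)=N^{-1.5}\phi_{A_2}(w),$$
where $A_1=\Lambda N$, $A_2=\Lambda N^{1.2}$, and $\Lambda$ is a large constant.

Fix a smooth even function $\chi$, supported in $[-1,1]$ and increasing on $[-1,0]$, with $\chi(0)=1$. A *bump* centred at $(\xi',w')$ is a function
$$\beta(\xi,w)=\vartheta\,N^{0.36}\,\chi\Big(\frac{\xi-\xi'}{N^{0.7}}\Big)\,\chi\Big(\frac{w-w'}{N^{0.94}}\Big),\qquad|\vartheta|\le1.$$
We take $h=h_1+h_2$ plus bumps whose supports are disjoint and lie in $\{N^{0.9}<|\xi|<A_1,\ |w|<A_2\}$.

A bump has $\partial_\xi\beta=O(N^{-0.34})$ and $\partial_w\beta=O(N^{-0.58})$. As a quadratic form, its Hessian is $O(N^{-0.02})$ times $\operatorname{diag}(N^{-1.02},N^{-1.5})$. So $h$ is convex. Every backward run satisfies
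$$1\le|g_k^\xi|\le\|g_k\|\le1+o(1),\qquad C_k=O(N^{0.98}),$$
where superscripts denote coordinates.

*Step 2: bounds valid for any such bumps.* Take $Y_{N+1}=0$ and $z_{N+1}=(\sqrt{\eta S_N},\,N^{1.45})$. By (4) and (5), $\eta S_N\le E_k\le4S_N$ for $k\ge1$.

The second coordinate is a run of $h_2$ with errors $O(N^{-0.58})$. Let $E^w$ be its energy. For $k\ge\eta N$, identity (4) and the inequality $h_2^*(h_2')\le h_2$ show that one step changes $E^w$ by $O(E^w/N)$. Hence $E^w\asymp N^{2.9}$ in that range.

The constants so far do not depend on $\Lambda$. We may therefore fix $\Lambda$ so that $|\xi_k|\le A_1/2$ and $|w_k|\le A_2/2$ for $k\ge\eta N$. In this range (3) gives the following.

(a) The sequence $\xi_k$ consists of excursions of height $\asymp N$ and length $\asymp\sqrt N$. Its second differences are $-1+o(1)$ on positive excursions and $1+o(1)$ on negative ones.

(b) We have $(v_k^w)^2+N^{-1.5}w_k^2\asymp N^{0.9}$, and
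$$v^w_{k+1}-v^w_k=-N^{-1.5}w_{k+1}+O(N^{-0.55})=O(N^{-0.3}).$$

(c) If $k$ is the top of an excursion and $k'>k$, then $|\xi_{k'}|\le|\xi_k|-\frac14(k'-k)+O(N^{0.36})$.

For (c), note that $(E_k-E_k^w)/(2\Theta_k)$ falls by at least $\frac12-o(1)$ per step. It is always at least $h_1(\xi_k)-O(N^{0.36})$, and at a top it equals $h_1(\xi_k)+O(N^{0.36})$.

Call an excursion $[a,b)$ *good* if $b\ge2\eta N$ and $|v^w_b|\ge\eta'N^{0.45}$, where $\eta'>0$ is a small constant.

When $|v^w|\le2\eta'N^{0.45}$, (b) gives $|w|\asymp N^{1.2}$. Then $v^w$ changes monotonically at rate $\asymp N^{-0.3}$ for $\asymp N^{0.75}$ steps. So only $O(\eta'\sqrt N)$ excursions with $b\ge2\eta N$ fail to be good, with a constant independent of $\eta'$. In Steps 3 and 4, constants may also depend on $\eta'$.

*Step 3: placing a bump.* Build the run backwards, one excursion at a time. Suppose it is fixed from index $b$ onwards, and that the next excursion is good and, say, positive. Compute this excursion $[a,b)$ with the current $h$. Centre a new bump at its top, reached at index $k_*$.

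No point $y_{k'}$ with $k'\ge b$ lies within $3N^{0.7}$ of this centre in $\xi$ and within $3N^{0.94}$ in $w$. Indeed, (c) would force $k'-k_*=O(N^{0.7})$. Then (b) would give $|w_{k'}-w_{k_*}|\gtrsim N^{0.45}(k'-k_*)\gtrsim N^{0.95}$.

So the new bump leaves the fixed part of the run unchanged. It is also disjoint from the older bumps, because each of them contains the top of its own recomputed excursion, as Step 4 shows.

*Step 4: choosing its amplitude.* Recompute the run from $b$ down to the same index $a$, provisionally replacing $|\xi|$ by $\xi$. The result depends continuously on $\vartheta$, and $\xi_a=O(\sqrt N)$ at $\vartheta=0$. We claim that $\xi_a=0$ for some $\vartheta\in[-1,1]$.

By (2),

$$\xi_a=\text{const}-\sum_{a<k<b}c_kg_k^\xi,\qquad c_k=\frac{t_k(\Theta_k-\Theta_a)}{\Theta_a}\sim k-a,\qquad c_{k+1}-c_k=O(1). \tag{16}$$

Three parts of this sum depend on $\vartheta$.

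*The new bump.* The recomputed path agrees with the old one until it enters the support. It stays there for $O(N^{0.35})$ steps. During that time $w$ moves by $O(N^{0.8})$, and $\xi_k$ lies $\frac12(k-k_*)^2+o(N^{0.7})$ below the centre. In particular its top is in the support. Since $\int\chi'(-x^2/2)\,dx>0$, the contribution to the sum is $\vartheta$ times a positive quantity of order $N^{-0.34+0.35+0.5}=N^{0.51}$.

*The older bumps.* By (b), $w$ is monotone with speed $\gtrsim N^{0.45}$ for $cN^{0.75}$ steps on either side of any good excursion, for some $c>0$. So the current excursion meets no older bump placed within $cN^{0.75}$ steps of it. Its $w$-range has length $O(N^{0.95})$, so it meets $O(1)$ bumps from each further time interval of that length.

By (c), the bumps it meets can be listed so that the $i$-th lies at depth $\gtrsim iN^{0.75}$ below the top, with $i\lesssim N^{0.25}$. The $\xi$-range of that bump is crossed twice, each time at a speed $\nu\gtrsim(iN^{0.75})^{1/2}$ and in $O(N^{0.7}/\nu)$ steps.

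Over one crossing the increments $\beta(y_{k+1})-\beta(y_k)$ sum to zero, and $v^\xi=\pm\nu+O(N^{0.7}/\nu)$. Taylor expansion of the increments gives
$$\nu\,\Big|\sum_k\partial_\xi\beta(y_{k+1})\Big|\lesssim\frac{N^{0.7}}\nu\Big(\frac{N^{0.36}}\nu+N^{-0.13}+N^{-1.04}\nu^2\Big).$$
The three terms come from the variation of $v^\xi$, the motion in $w$, and the second-order remainder.

Summed over all crossings, the absolute values of the net impulses $\sum_k\partial_\xi\beta(y_{k+1})$ therefore total
$$O\big(N^{-0.065}+N^{-0.18}\log N+N^{-0.09}\big)=o(1).$$
The variation of $c_k$ during the crossings contributes $\sum_iO(N^{1.06}\nu^{-2})=O(N^{0.31}\log N)$. Altogether the older bumps contribute $o(\sqrt N)$ to (16), for every $\vartheta$.

*The quadratic term of $h_1$.* Let $X$ be the largest change in any $\xi_k$ between amplitudes $0$ and $\vartheta$. The preceding upper bounds also hold with any intermediate index in place of $a$. They give $X\le O(N^{0.51})+O(N^{-0.02})X$. So $X=O(N^{0.51})$, and the contribution of this term changes by $O(N^{0.49})$.

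The new bump therefore dominates, and $\xi_a$ has opposite signs at $\vartheta=\pm1$. Choose $\vartheta$ with $\xi_a=0$. Concavity gives $\xi_k>0$ for $a<k<b$, so the provisional replacement was valid.

Excursions that are not good receive no bump. Continue in this way down to index $0$.

*Step 5: the energy.* Let $K=\lceil2\eta N\rceil$. For $k\ge K$, the smooth part of $h$ contributes $o(\Theta_k)$ to $B_k$.

The term $|\xi|$ contributes only at the start $a$ of an excursion, where it gives $2\Theta_a|\xi_a|$. This is zero for good excursions and $O(N^{5/2})$ for the others. Taking $\eta'$ small and summing (4), we obtain

$$E_K\le(1+2\eta+o(1))S_N. \tag{17}$$

*Step 6: starting at rest.* Apply (4) and (5), with errors, to the second coordinate. There $M=O(N^{-0.3})$, $C_k=O(N^{0.9})$ and $\sum t_k|e_k|=O(N^{1.42})$. Hence $E^w_k\asymp N^{2.9}$ for all $k\ge1$.

Lemma 5.2 therefore applies to $w$, with $s\asymp N^{-0.3}$ and $\rho\asymp N^{1.45}$. It gives $Y_0^w=0$ and $|z_0^w|\asymp N^{1.45}$. It changes the run only where $\Theta_k=O(N^{1.75})$, and there it adds $O(N^{1.15})$ to $C_k$. So $\sum t_{k+1}C_k$ is still $o(N^3)$.

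Since $E'_K=E_K+O(N^{5/2})$, summing (5) and using (17) gives
$$E_0'\le(1+2\eta+24\eta^3+o(1))S_N .$$

Now apply Lemma 5.2 to $\xi$. Here $s=1+o(1)$ and $N^3\lesssim\rho^2\le(1+o(1))E_0'$, while $\Theta_k|\xi_k|\le E_1$. The run changes only where $\Theta_k=O(N^{1.5})$. In that range $|w_k|\sim|z_0^w|\gg A_2$, so the coordinates are decoupled and $w$ is unaffected.

The final run starts at rest, has $\|g_k\|\ge1$ for all $k$, and satisfies
$$\|z_0\|^2\le(1+4\lambda)^2(1+2\eta+24\eta^3+o(1))S_N.$$
Since $\eta$ and $\lambda$ are arbitrary, Lemma 2.2 and the Kim–Fessler bound finish the proof. □

## 6. What remains open

The proof of Theorem 3.1 gives no useful value of $d_0$, and Theorem 4.1 shows only that $d_0\ge2$. In our construction, all dimensions beyond the fourth are spent on a bounded number of final steps. Finding the least $d_0$ is the natural next problem.

We do not know whether $S_NW_N(1)$ converges. The exact values at horizons $3\le N\le6$, left open in [1, 2], are not treated here.

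## 7. Sources and prior work

**The bound.** Performance estimation was introduced by Drori and Teboulle [6] and made exact by Taylor, Hendrickx and Glineur [4]. The latter observed the $N^{-3/2}$ decay of the best gradient norm of FGM numerically. Kim and Fessler proved the bound in [3, inequality (5.7)]. Identity (4) is the classical potential argument for FGM with its slack terms retained.

**Extremal instances.** The equal-norm ansatz and the reduction to the inequalities (6) are those of Du [2]. Lemma 3.2(i) is a version, for one block, of the radius identity [2, Lemma 2.2]. Moreau envelopes of support functions of polytopes were used for lower bounds by Ma and Chen [7]. Du's theorem enters our proofs only for the finitely many horizons $7\le N<N_0$.

**Low dimension.** The question of which dimension a worst case of FGM requires is the theme of [1]. Oscillation on $|x|$ was used as a slow instance for the continuous-time model of FGM by Apidopoulos, Aujol and Dossal [9]. To our knowledge, the three-gradient loops, their packing, the integrality obstruction and the retiming construction are new.
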